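# Particle Swarms That Never Reevaluate: How the Lower Tail of Fitness Noise Governs the Convergence of PSO-CREV

Claude

*Autonomous unpublished manuscript*

***Abstract*—Particle swarm optimization with controllable random exploration velocity (PSO-CREV) stores the best fitness values it has observed and never measures them again. We analyze it under independent additive noise and a regularly decreasing gain $\varepsilon_n$. Suppose first that the noise is bounded below, with a distribution function $\Psi$ that is doubling at its endpoint. Then the true fitness of the best stored position converges almost surely to a critical value, for every smooth coercive function and every start, if and only if $\sum\varepsilon_n\Psi(\varepsilon_n)=\infty$. For uniform noise this reads $\sum\varepsilon_n^2=\infty$, the negation of a Robbins–Monro condition. For uniform or half-normal noise on smooth strongly convex functions, a suitable gain gives error of order $1/n$, which is minimax optimal. These results hold for every swarm size and every strongly connected topology. For unbounded noise with a regular log-concave lower tail, we treat one particle, or a fully connected social-only swarm, on smooth periodic functions. We find the exact convergence condition for Gaussian noise. For tails strictly between $e^{-x}$ and $e^{-x\log x}$ and a suitable logarithmic gain, the stored errors perform simulated annealing: the swarm converges in probability to the global minimizers, although its steps are bounded and vanish.**

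***Index Terms*—Minimax rate, noisy fitness, particle swarm optimization, record values, simulated annealing, stochastic approximation.**

## I. Introduction

Particle swarm optimization (PSO) [2] minimizes a fitness function $F$ on $\mathbb R^D$ with $M$ particles. Particle $i$ is drawn toward the best position $P_i$ it has visited and the best position $G_i$ known to its neighborhood. Chen and Li [1] gave this scheme the form of a stochastic approximation. Their algorithm, PSO-CREV, is

$$
\begin{aligned}
v_i(n+1)&=\varepsilon_n\big[v_i+\phi_1(P_i-X_i)+\phi_2(G_i-X_i)+\xi_i\big](n),\\
X_i(n+1)&=\alpha X_i(n)+v_i(n+1)+(1-\alpha)Q_i(n),\qquad Q_i=\frac{\phi_1P_i+\phi_2G_i}{\phi_1+\phi_2}.
\end{aligned}\tag{1}
$$

Operations are coordinatewise, $\phi_1,\phi_2$ are random coefficients, and $\xi_i$ is a bounded exploration velocity. Chen and Li require $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. They report good results on a noisy benchmark, and they leave global convergence open.

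Under noise, a position is stored partly because it was measured with luck, and the lucky value then blocks better positions. This paper determines what happens when no correction is made.

For noise bounded below, the condition $\sum\varepsilon_n=\infty$ must be replaced by one involving the lower tail of the noise (Theorem 1). With the right gain, ignoring the noise is minimax optimal on strongly convex functions for several common noise laws (Theorem 2).

For noise unbounded below, we restrict attention to swarms with a single attractor and to periodic functions. The stored record then acts as a thermostat, whose inverse temperature is proportional to the hazard rate of the noise at the record. This gives a second exact condition (Theorem 3). It also identifies noise laws that make (1) globally convergent in probability (Theorem 4).

Section II reviews earlier work, and Section III fixes the model. Sections IV and V state and prove the theorems. Section VI discusses consequences, and Section VII concludes.

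## II. Preliminary Studies

Three lines of work are relevant.

The first concerns PSO with exact fitness values. It includes hitting times under an added random velocity [4], stochastic approximation methods [5], and mean-field convergence results [6], [7].

The second concerns elitist search under noise. Recent almost sure convergence theorems for random search use averaging and acceptance thresholds [8], [9]. The closest results without such corrections are the following.

- Arnold and Beyer [10] analyzed the overvaluation of the parent in the (1+1) evolution strategy on the infinite-dimensional sphere.
- Jebalia, Auger, and Hansen [11] proved log-linear convergence on spherical functions under multiplicative noise with a suitable lower bound. Their step is proportional to the unknown distance from the optimum.
- Antipov and Doerr [12] showed that omitting reevaluation makes the (1+1) evolutionary algorithm far more robust on LeadingOnes.

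Each of these treats a particular family of objectives.

The third concerns simulated annealing, for which logarithmic cooling is critical [13], [14]. Ball, Fink, and Bowler [15] used evaluation errors as thermal noise; see also [16]. There the temperature is prescribed, whereas here it emerges from the memory. Park *et al.* [17] studied adaptive walks on a linear slope with random fitness components, and they recognized the roles of the hazard rate and of exponential tails.

Our lower bound uses the classical two-point method, as in [18], and the known behavior of irregular location families [19]. We also use the exponential structure of record values [20].

## III. PSO-CREV With Noisy Memory

### A. Motivation

The following heuristic guides the proofs. Let the noise be nonnegative, with distribution function $\Psi$. Once the stored value is nearly exact, a downhill step of length $\varepsilon$ is accepted with probability about $\Psi(\varepsilon)$. The speed is therefore $\varepsilon\Psi(\varepsilon)$.

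If the noise is unbounded below, only about $\log n$ moves are accepted in $n$ iterations. Each is weighted by about $e^{-\beta F}$, where $\beta$ is the hazard rate at the record. The accepted positions thus resemble a Langevin diffusion.

### B. Model

Particle $i$ observes $F(X_i(n))+N_i(n)$. Let $Y_i(n)$ be its smallest observation up to time $n$, made at $P_i(n)$. Let $Y_i^g(n)=\min_{j\in\Pi_i}Y_j(n)$, with position $G_i(n)$, where $\Pi_i$ is the neighborhood of $i$. Let $Y(n)=\min_iY_i(n)$, with position $G(n)$. The particle that holds $Y(n)$ is the *leader*. We assume the following throughout.

1. $0<\alpha<1$, $c_1\ge0$, and $c_2>0$. The coordinates of $\phi_1,\phi_2,\xi_i$ are uniform on $[0,c_1]$, $[0,c_2]$, and $[-1,1]$, respectively. The $N_i(n)$ have a common continuous distribution function $\Psi$. All these variables are independent.
2. The gain is *admissible*: $\varepsilon_n>0$, $\varepsilon_n\downarrow0$, and $\varepsilon_n/\varepsilon_{n+1}=1+O(1/n)$.
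3. $i\in\Pi_i$, and the neighborhood graph is strongly connected.

Initial positions and velocities are deterministic. The σ-algebra $\mathcal F_n$ contains the history through the evaluations at time $n$. Unless stated otherwise, constants $c,C>0$ may depend on all these data and on $F$.

Unrolling (1) gives

$$X_i(n)=\alpha^{n-m}X_i(m)+\sum_{l=m}^{n-1}\alpha^{n-1-l}\big[(1-\alpha)Q_i(l)+v_i(l+1)\big],\tag{2}$$

and admissibility gives $\sum_{l<n}\alpha^{n-1-l}\varepsilon_l\sim\varepsilon_n/(1-\alpha)$.

*Lemma 1:* While the stored positions remain in a fixed bounded set, the $X_i(n)$ are bounded and $|v_i(n)|\le C\varepsilon_n$. If, in addition, an axis-parallel cube contains $X_i(m)$ and all $P_i(l),G_i(l)$ with $m\le l<n$, then $X_i(n)$ is within $C\varepsilon_n$ of that cube.

*Proof:* The pair $(v_i,X_i)$ obeys a linear recursion with bounded forcing, whose matrix tends uniformly to $\mathrm{diag}(0,\alpha)$. It is therefore bounded, and (1) bounds $v_i$. The cube contains each $Q_i(l)$, so (2) gives the last claim. ∎

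## IV. Noise Bounded Below

### A. Statement of the Results

Adding a constant to the noise does not change the search. We therefore place its lower endpoint at zero, so that $\Psi(0)=0$.

**Theorem 1:** Let $F\in C^2$ be coercive, and let $\Psi(2t)\le C\Psi(t)$ for $t>0$.

(a) If $\sum\varepsilon_n\Psi(\varepsilon_n)=\infty$, then almost surely $F(G(n))$ and all $Y_i(n)$ converge to one critical value of $F$. If $F$ has only one critical point $x^*$, then all $P_i(n)$ and $X_i(n)$ converge to $x^*$ almost surely.

(b) If the series converges, then for every $z\in\mathbb R^D$ and every neighborhood of $z$, there is an open set of initial states from which, with positive probability, all particles stay in that neighborhood forever.

**Theorem 2:** Let $\gamma\ge1$.

(a) Suppose that the eigenvalues of $\nabla^2F$ lie in $[\mu,L]$ with $\mu>0$, and that $\Psi(t)\ge ct^\gamma$ for small $t>0$. Take $\varepsilon_n=a(n+1)^{-1/(2\gamma)}$. If $\gamma=1$, let $a$ exceed a constant depending only on $\alpha,c_1,c_2,M,D,\mu,L,\Psi$. Then, for every $i$ and $n\ge1$,

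$$\mathbf E\big[F(X_i(n))-\min F\mid\mathcal F_0\big]\le Cn^{-1/\gamma}.$$

The constant depends on $F$ and $\mathcal F_0$ only through $\mu,L$ and a bound on all $|X_j(0)-x^*|$, $|v_j(0)|$, and $N_j(0)$, where $x^*$ is the minimizer.

(b) Suppose that the noise has a density $q$ with

$$\int\big(\sqrt{q(x)}-\sqrt{q(x-t)}\big)^2dx\le C|t|^\gamma.\tag{3}$$

For every algorithm that makes $n$ evaluations, there is such an $F$, with $\mu=1/2$, $L=3/2$, and $|x^*|\le1$, on which its output has error at least $cn^{-1/\gamma}$ with probability at least $1/5$.

Both parts apply to uniform, half-normal, and exponential noise with $\gamma=1$, because a density of bounded variation satisfies (3) with $\gamma=1$. They also apply to gamma noise of shape $\gamma\in(1,2)$.

### B. Convergence Proof

We condition on $\mathcal F_0$ and let constants depend on it. Since $F(P_i(n))\le Y_i(n)\le Y_i(0)$, Lemma 1 applies. Put

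$$w_i=Y_i-\min F,\qquad W=\sum_iw_i,\qquad I(t)=\mathbf E(t-N)_+ .$$

The process $W$ is nonnegative and nonincreasing, and $I(t)=\int_0^t\Psi$ for $t\ge0$. Fix $t_0>0$ with $\Psi(t_0)=1/2$.

**(1) A progress inequality.**

Let $t\le t_0$ be $\mathcal F_n$-measurable. Let $S$ be an event determined by $\mathcal F_n$ and the variables $\phi,\xi$ of the next $K$ steps, with $\mathbf P(S\mid\mathcal F_n)\ge p$. Suppose that on $S$, if no memory changes at times $n+1,\dots,n+K-1$, then some particle has $F(X_i(n+K))\le Y_i(n)-t$. We claim that

$$\mathbf E[W(n)-W(n+K)\mid\mathcal F_n]\ge p\,2^{-MK}I(t).\tag{4}$$

Let $T$ be the first time after $n$ at which some $j$ has $F(X_j(T))\le Y_j(n)-t$. If all noises in the window exceed $t_0$, then no memory changes in the window before $T$. Hence $\mathbf P(T\le n+K\mid\mathcal F_n)\ge p2^{-MK}$. The event $\{T=l\}$ and the first such $j$ are determined before the noise at time $l$ is drawn. Moreover, $Y_j(n)-Y_j(l)\ge(t-N_j(l))_+$ on that event. This proves (4).

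We use two choices of $S$.

*The leader descends.* At its last improvement the leader was at $G$, and since then $Q_i=G$. By Lemma 1, $|X_i-G|\le C\varepsilon_l$ throughout this period, so $v_i(l+1)=\varepsilon_l\xi_i(l)+O(\varepsilon_l^2)$. By (2), $|X_i(n)-G|_\infty\le2\varepsilon_n/(1-\alpha)$ for large $n$.

Take $K$ with $2\alpha^K/(1-\alpha)\le1/8$. Let $S$ require that for $K$ steps each coordinate of $\xi_i$ have modulus at least $1/2$ and sign opposite to that coordinate of $\nabla F(G)$. Then $p=4^{-DK}$ is allowed, and for large $n$,

$$\nabla F(G)\cdot(X_i(n+K)-G)\le-\varepsilon_n|\nabla F(G)|/4.$$

Thus (4) holds with $t=\min(t_0,t_n)$, where

$$t_n=Y(n)-F(G(n))+\tfrac14\varepsilon_n|\nabla F(G(n))|-C\varepsilon_n^2.\tag{5}$$

*A follower approaches its attractor.* Given $\eta>0$, take $K$ with $\alpha^K\le\eta$. Let $S$ require $\phi_1\le\eta(\phi_1+\phi_2)$ for particle $i$ in all coordinates for $K$ steps. If no memory changes, (2) gives

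$$|X_i(n+K)-G_i|\le\eta\big(|X_i(n)-G_i|+|P_i-G_i|\big)+C\varepsilon_n.\tag{6}$$

**(2) Proof of Theorem 1(a).**

The left sides of (4) have total expectation at most $KW(0)$, so their sum is almost surely finite. By (5), $Y(n)-F(G(n))\to0$.

Doubling gives $I(\delta t)\ge c_\delta\, t\Psi(t)$ for each $\delta>0$. If $\liminf|\nabla F(G(n))|>0$, then (5) would force $\sum\varepsilon_n\Psi(\varepsilon_n)<\infty$. Hence the bounded sequence $G(n)$ has a critical limit point, and $Y(\infty)$ is a critical value.

Since $F(G_i)\le Y_i^g$, (6) allows $t=\min(t_0,\,Y_i-Y_i^g-C\eta-C\varepsilon_n)$ in (4). As $\eta$ is arbitrary, $Y_i(\infty)\le Y_j(\infty)$ for $j\in\Pi_i$. By connectivity, all the limits agree.

If $x^*$ is the only critical point, then $F(P_i)\le Y_i\to\min F$. So $P_i\to x^*$, and (2) gives $X_i\to x^*$.

**(3) Proof of Theorem 1(b).**

Fix $r\le1$. Consider initial states with $|X_i(0)-z|\le r/2$ and $|v_i(0)|\le1$, on the event that all $N_i(0)\le t_0$. The constants are then uniform, and $W(0)\le C$.

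Put $\rho_n=\max_{i,\,l\le n}|P_i(l)-z|_\infty$. Lemma 1 gives $|X_i(n)-z|_\infty\le\rho_{n-1}+C\varepsilon_n$, and therefore

$$\rho_n-\rho_{n-1}\le C\varepsilon_n\sum_i\mathbf 1\{Y_i(n)<Y_i(n-1)\}.$$

Let $t=(Y_i(n-1)-F(X_i(n)))_+$. Given the past and $X_i(n)$, the indicator has mean $\Psi(t)$, and the decrease of $Y_i$ has mean $I(t)$. For $A\ge1$, separating the cases $t\le A\varepsilon$ and $t>A\varepsilon$ gives

$$\varepsilon\Psi(t)\le\varepsilon\Psi(A\varepsilon)+t\Psi(t)/A\le C_A\,\varepsilon\Psi(\varepsilon)+CI(t)/A.$$

The total decrease of $W$ is at most $C$, so

$$\mathbf E[\rho_\infty-\rho_m\mid\mathcal F_m]\le C_A\sum_{n>m}\varepsilon_n\Psi(\varepsilon_n)+C/A.$$

Choose $A$, and then $m$, so that the right side is at most $r/4$ and $C\varepsilon_m\le r$.

Suppose that the swarm starts close enough to rest at $z$ and that all $\xi_i(l)$, $l<m$, are small enough. Then all positions up to time $m$ are within $r/2$ of $z$, whatever the memories do. This event has positive probability. Given it, Markov's inequality yields $\rho_\infty\le r$ with probability at least $1/2$. All positions then stay within $2r$ of $z$ in the maximum norm.

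**(4) Proof of Theorem 2(a).**

Since the last improvement of particle $i$, both of its attractors have had true fitness at most $Y_i(n)$. Lemma 1 and strong convexity give

$$|X_i(n)-x^*|\le\sqrt{2Dw_i(n)/\mu}+C\varepsilon_n.\tag{7}$$

We claim that (4) holds with $t=c\,\varepsilon_n\sqrt{W(n)}$ whenever $n$ is large and $W(n)\ge C_1\varepsilon_n^2$. Here $C_1$ is a large constant, while $c,K,p$ do not depend on $a$ or $\mathcal F_0$.

Set $R=16L/\mu$ and list the $w_i$ in decreasing order. Suppose that some consecutive ratio is at least $R$, and take the first such gap. By connectivity, a particle $i$ above the gap has a neighbor below it. Then

$$w_i\ge R^{-M}W/M,\qquad |G_i-x^*|\le\sqrt{w_i/(8L)}.$$

For small $\eta=\eta(D,\mu,L)$ and large $C_1$, (6) and (7) give $|X_i(n+K)-x^*|\le\sqrt{w_i/L}$. The fitness there is at most $Y_i(n)-w_i/2$, which suffices.

If there is no such gap, the leader has $w_i\ge R^{-M}W/M$. Either $Y-F(G)\ge w_i/2$, or $|\nabla F(G)|^2\ge2\mu(F(G)-\min F)\ge\mu w_i$. In both cases (5) suffices. Finally, $c\,\varepsilon_n\sqrt{W(n)}\le t_0$ for large $n$. The claim follows.

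Put $z_n=\mathbf E[W(n)\mid\mathcal F_0]/\varepsilon_n^2$. Use $I(t)\ge ct^{1+\gamma}$, Jensen's inequality, and $\varepsilon_n^2/\varepsilon_{n+K}^2\le1+K/(n+1)$. For large $n$, this gives

$$z_{n+K}\le z_n+\frac{Kz_n-ca^{2\gamma}(z_n-C_1)_+^{(1+\gamma)/2}}{n+1}.$$

The numerator is negative for large $z_n$ if $\gamma>1$, or if $\gamma=1$ and $ca^2>K$. Thus $z_n$ is bounded, and (7) completes the proof.

**(5) Proof of Theorem 2(b).**

Choose a smooth compactly supported $\chi$ with $\chi(0)=0$, $\nabla\chi(0)\ne0$, and $\|\nabla^2\chi\|\le1/2$. Let

$$F_\pm(x)=|x|^2/2\pm\delta^2\chi(x/\delta).$$

Both minima are at most $-c\delta^2$, while $F_++F_-\ge0$. Hence every point has error at least $c\delta^2$ for one of the two functions.

Since $|F_+-F_-|\le C\delta^2$, successive integration and (3) show that the two laws of the run have Hellinger affinity at least $(1-C\delta^{2\gamma})^n$. This exceeds $0.9$ when $\delta^2$ is a small multiple of $n^{-1/\gamma}$. The overlap of two laws is at least half their squared affinity, so here it exceeds $2/5$. The two error probabilities therefore sum to at least $2/5$. ∎

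## V. Noise Unbounded Below

### A. Statement of the Results

This section adds three assumptions.

4. Either $M=1$, or $c_1=0$ and every $\Pi_i$ is the whole swarm. Thus $G$ is the only attractor.
5. $F$ is $C^\infty$ and periodic in each coordinate.
6. The function $H(x)=-\log\Psi(-x)$ is finite. For large $x$ it is $C^2$, and its hazard rate $\lambda=H'$ satisfies $\lambda>0$ and $0\le\lambda'\le C\lambda/x$.

Gaussian, Laplace, and logistic noise satisfy Assumption 6. For large $s$, define

$$\beta(s)=\lambda(H^{-1}(s)).$$

**Theorem 3:** Under Assumptions 1–6, consider the series, taken over large $n$,

$$\sum_n\frac1n\min\{\varepsilon_n,\ \beta(\log n)\,\varepsilon_n^2\}.\tag{8}$$

(a) If $\lambda(x)/\log x\to\infty$, then $F(G(n))$ converges almost surely. If (8) also diverges, the limit is almost surely a critical value.

(b) If (8) converges, then for every initial state and every $r>0$, with positive probability $|G(n)-X_1(0)|\le r$ for all $n$.

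Let $\pi_\beta$ be the probability measure on the torus with density proportional to $e^{-2\beta F}$.

**Theorem 4:** Let Assumptions 1–6 hold.

(a) Suppose that $\lambda(x)=o(\log x)$ and $\varepsilon_n=a(\log(n+2))^{-b}$ with $1/4<b<1/2$. For every smooth $g$ on the torus,

$$\mathbf E\,g(G(n))-\pi_{\beta(\log n)}(g)\to0.$$

In particular, if also $\lambda(x)\to\infty$, then $F(X_i(n))\to\min F$ in probability, for every particle and every initial state.

(b) If $\liminf\lambda(x)/\log x>0$, there are a smooth periodic $F$ and an open set of initial states such that, for every admissible gain, $\inf_nF(G(n))>\min F$ with positive probability.

For example, the tail $H(x)=x\sqrt{\log x}$ gives global convergence in probability on every smooth periodic function. The tails $H(x)=x$ and $H(x)=x\log x$ do not, with the same gain.

### B. Convergence Proof

Normalize $\min F=0$. Assumption 6 implies

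$$H(x)\asymp x\lambda(x),\qquad\log H(x)\asymp\log x,\qquad\lambda(x+O(1))=\lambda(x)(1+O(1/x)).$$

Hence $c\le\beta(s)=o(s)$ and $0\le\beta'(s)\le C\beta(s)/s$. The hypotheses on $\lambda(x)/\log x$ transfer to $\beta(s)/\log s$.

Let $T_0=0$, and let $T_1<T_2<\cdots$ be the times at which $Y$ decreases. Put

$$x_k=G(T_k),\qquad y_k=-Y(T_k),\qquad s_k=H(y_k),\qquad\mathbf E_k=\mathbf E[\,\cdot\mid\mathcal F_{T_k}].$$

Since $F$ is bounded, $y_k\to\infty$ almost surely.

**(1) Size of the swarm.**

Let $R_n$ be the diameter of $\{X_1(n),\dots,X_M(n),G(n)\}$, and let $V_n=\max_i|v_i(n)|$. We have

$$X_i(n+1)-G(n)=\alpha(X_i(n)-G(n))+v_i(n+1).$$

The new positions, together with $G(n)$, thus form a set of diameter at most $\alpha R_n+2V_{n+1}$. This set contains $G(n+1)$. Also, $V_{n+1}\le C\varepsilon_n(V_n+R_n+1)$. It follows first that $R_n$ and $V_n$ are bounded, and then that

$$R_n+V_n+|G(n)-G(n-1)|\le C\varepsilon_n.\tag{9}$$

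**(2) The record clock.**

*Lemma 2:* For all large $s$ and every $k$,

$$\mathbf E_k\,\#\{j\ge k:s_j\in[s,s+1)\}\le e^2.\tag{10}$$

Almost surely, $s_k\sim\log T_k\sim k$. If $\lambda(x)=O(\log x)$, then $s_k$ and $\log T_k$ are both $k+O(k^{1/2+\eta})$ almost surely, for every $\eta>0$.

*Proof:* Order the evaluations by time and then by particle. Call an evaluation after the first a *break* if it is below all earlier ones. Suppose that the $j$th break occurs at position $x$ and lowers the minimum from $-y$ to $-y'$. Since $\Psi(N)$ is uniform, the variables

$$E_j=H(y'+F(x))-H(y+F(x))$$

are independent standard exponentials. Moreover, $H(y')-H(y)=E_j(1+O(1/y))$.

When $s_k$ is large, it follows that $s_{k+1}\ge s_k+1$ with conditional probability at least $e^{-2}$. This gives (10).

The level $H(y')$ after $j$ breaks is asymptotic to $j$. If $\lambda=O(\log x)$, then $y\ge cj/\log j$ eventually, so the level is $\sum_{l\le j}E_l+O(\log^3j)=j+O(j^{1/2+\eta})$.

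Another break in the same iteration has conditional probability at most $Me^{-H(y')}$. By the conditional Borel–Cantelli lemma, this happens finitely often. The estimates therefore hold for $s_k$.

Finally, $Y(n)$ is within $\max F$ of the smallest noise value so far. The maximum of $M(n+1)$ standard exponentials is $\log n+O(\log\log n)$ almost surely. Thus $\log T_k=s_k+O(\beta(s_k)+\log\log T_k)$. ∎

**(3) The law of one accepted step.**

Fix $k$, and write $x=x_k$, $y=y_k$, $s=s_k$. An evaluation at $x+u$ beats the record with probability

$$p(u)=e^{-H(y+F(x+u))}\le e^{-s}.$$

Call a time $m$ *late* if $m>T_k+e^{s/2}$. Put $\sigma^2=1/(3(1-\alpha^2))$.

*Lemma 3:* For large $s$ and late $m$, there are symmetric laws $\nu_m$ on $\{|u|\le C\varepsilon_m\}$, with covariance $\sigma^2\varepsilon_m^2(\mathrm{Id}+O(\varepsilon_m+e^{-s/3}))$, that have the following property. Write

$$\langle h\rangle_m=\int h(m,u)\,p(u)\,\nu_m(du)\Big/\int p\,d\nu_m.$$

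Suppose that each $h(m,\cdot)$ is bounded by $B$ and $B$-Lipschitz on $\{|u|\le C\varepsilon_m\}$, and that $\langle h\rangle_m\le0$ for all late $m$. Then

$$\mathbf E_k\,h(T_{k+1},x_{k+1}-x_k)\le CBe^{-s/2}.$$

*Proof:* Continue the swarm after $T_k$ with its attractor frozen at $x$, and let $U_i(m)=X_i(m)-x$. The frozen and true positions agree through time $T_{k+1}$, and $|U_i(m)|\le C\varepsilon_m$. Let $A_{i,m}$ be the *success* event $F(x+U_i(m))+N_i(m)<-y$. With $J=\lceil s^2\rceil$, define

$$\Sigma=\sum_{m\text{ late}}\sum_i\mathbf 1\{T_{k+1}>m-J\}\,\mathbf 1_{A_{i,m}}\,h(m,U_i(m)).$$

This sum runs over the late successes in $[T_{k+1},T_{k+1}+J)$. The time $T_{k+1}$ fails to be late with probability at most $Me^{-s/2}$. The expected number of successes in the window after the first is at most $MJe^{-s}$. Consequently,

$$\mathbf E_k|\Sigma-h(T_{k+1},x_{k+1}-x_k)|\le CBe^{-s/2},$$

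and $\Sigma$ has at most two nonzero terms on average.

In $\mathbf E_k\Sigma$, we may replace $\mathbf 1_{A_{i,m}}$ by $p(U_i(m))$. Let $\tilde U_i(m)$ solve the frozen recursion started from zero offset and velocity at time $m-J$, and let $\nu_m$ be its law.

At these times the recursion contracts by the factor $(1+\alpha)/2$. Hence $|U_i(m)-\tilde U_i(m)|\le Ce^{-cs^2}$, and replacing $U_i$ by $\tilde U_i$ changes $ph$ by at most $CBe^{-s}p(U_i(m))$. The total change in $\mathbf E_k\Sigma$ is at most $CBe^{-s}$. Since $\tilde U_i(m)$ is independent of $\{T_{k+1}>m-J\}$, every resulting term is nonpositive.

Given the $\phi$ variables, $\tilde U_i(m)$ is linear in the $\xi$ variables, so it is symmetric. By (1) and admissibility,

$$\tilde U_i(m)=\varepsilon_m\sum_{j<J}\alpha^j\xi_i(m-1-j)+O(\varepsilon_m^2+\varepsilon_mJ/m).$$

This gives the support and the covariance. ∎

**(4) Moments of the accepted step.**

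Write $f(u)=F(x+u)-F(x)$, $\beta=\beta(s)$, and $\varepsilon=\varepsilon_m$, with $s$ large and $m$ late. Then

$$p(u)/p(0)=\exp\{-\beta f(u)(1+O(1/y))\}.$$

If $\beta\varepsilon\le1$, this equals $1-\beta\nabla F(x)\cdot u+O(\beta^2\varepsilon^2+\beta\varepsilon/y)$. By symmetry of $\nu_m$,

$$\langle u\rangle_m=-\sigma^2\varepsilon^2\beta\nabla F(x)+O(\mathcal E),\qquad\langle uu^{\mathrm T}\rangle_m=\sigma^2\varepsilon^2\,\mathrm{Id}+O(\mathcal E),\tag{11}$$

where $\mathcal E=\beta^2\varepsilon^2(\varepsilon+1/y)$. For every value of $\beta\varepsilon$, the same expansion or the support bound gives

$$|\langle u\rangle_m|+\langle|u|^2\rangle_m\le C\min(\varepsilon,\beta\varepsilon^2).\tag{12}$$

Now suppose that $|\nabla F(x)|\ge\delta$ and $0<\theta\le\beta$. The factor $pe^{\theta f}$ is a nonincreasing function of $f$. Chebyshev's association inequality, under the law proportional to $e^{-\theta f}\nu_m$, gives

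$$\langle e^{\theta f}\rangle_m\le\Big(\int e^{-\theta f}d\nu_m\Big)^{-1}\le e^{C\theta\varepsilon^2}\Big(\int\cosh(\theta\nabla F(x)\cdot u)\,d\nu_m\Big)^{-1}.$$

By the support and covariance bounds, $|\nabla F(x)\cdot u|\ge c\delta\varepsilon$ with $\nu_m$-probability at least $c$. The logarithm of the last integral is therefore at least $c_\delta\min(\theta\varepsilon,\theta^2\varepsilon^2)$. Once $\theta$ and $s$ exceed constants depending on $\delta$,

$$\langle e^{\theta f}\rangle_m\le1,\qquad\langle f\rangle_m\le-c_\delta\min(\varepsilon,\beta\varepsilon^2).\tag{13}$$

The second inequality follows by taking $\theta=\beta$ and applying Jensen's inequality.

**(5) Proof of Theorems 3 and 4(b).**

*Upcrossings.* Suppose that $\beta(s)\to\infty$ and that $[\ell,\ell+2\omega]$ contains no critical value. Say that an upcrossing starts at $k$ if $F(x_k)\in[\ell,\ell+\omega]$ and the sequence next leaves $[\ell,\ell+2\omega]$ upward.

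For large $s_k$, take $\theta=\beta(s_k)$ and $Z_j=\exp\{\theta(F(x_j)-\ell-2\omega)\}$. Apply Lemma 3 and (13), with $B=e^{C\beta(s_j)}$. Until the exit, $\mathbf E_j(Z_{j+1}-Z_j)\le Ce^{-s_j/3}$. By optional stopping and (10), an upcrossing starts at $k$ with conditional probability at most $e^{-\omega\beta(s_k)}+Ce^{-s_k/3}$.

Using (10) again, the expected number of upcrossings that start with $s_k\ge s$, given $\mathcal F_0$, is at most

$$C\sum_{j\ge0}\big(e^{-\omega\beta(s+j)}+e^{-(s+j)/3}\big).\tag{14}$$

If $\beta(s)/\log s\to\infty$, this is finite for every such interval. The critical values form a compact null set by Sard's theorem, and the steps vanish by (9). Hence $F(x_k)$ converges almost surely.

*Trapping.* Take a smooth periodic function with a nondegenerate local minimizer $z$ that is not global. Choose an interval as above, with $\ell>F(z)$, such that $F\ge F(z)$ on the component of $\{F<\ell+3\omega\}$ containing $z$. Under the hypothesis of Theorem 4(b), we can multiply $F,\ell,\omega$ by a constant so that $\omega\beta(s)\ge2\log s$ eventually. Then (14) tends to zero as $s\to\infty$.

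Start particle 1 in that component, below level $\ell$. With positive probability, $x_0=X_1(0)$ and $s_0$ is as large as we wish. Then, with conditional probability near one, $T_1>e^{s_0/2}$ and no upcrossing occurs. All steps are small by (9), so $G$ never leaves the component. This proves Theorem 4(b).

*The series.* Put $\bar\varepsilon(s)=\varepsilon_{\lfloor e^s\rfloor}$ and $\psi=\min(\bar\varepsilon,\beta\bar\varepsilon^2)$. Then $\psi(s')\le C\psi(s)$ for $s\le s'\le2s$, and (8) diverges exactly when $\int^\infty\psi=\infty$.

For Theorem 3(a), apply Lemma 3 and (13) to $h=f+c_\delta\min(\varepsilon_m,\beta\varepsilon_m^2)$. Start at any index with large $s_k$, and stop when $|\nabla F(x_k)|<\delta$. Since $F$ is bounded, we obtain

$$\sum_k\min\big(\varepsilon_{T_{k+1}},\beta(s_k)\varepsilon_{T_{k+1}}^2\big)<\infty$$

almost surely on $\{\liminf|\nabla F(x_k)|>\delta\}$. By Lemma 2, the terms eventually exceed $c\psi(2k)$. If (8) diverges, this event is null for every $\delta>0$. Compactness of the torus then shows that the limit of $F(x_k)$ is a critical value.

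For Theorem 3(b), let $r\le1$. Lemma 3 and (12) show that, while $|x_k-x_0|\le r$ and $s_0$ is large,

$$\mathbf E_k|x_{k+1}-x_0|^2\le|x_k-x_0|^2+C\psi(s_k/2)+Ce^{-s_k/2}.$$

By (10), the conditional probability of ever leaving this ball is at most

$$Cr^{-2}\Big(\int_{(s_0-1)/2}^\infty\psi+e^{-s_0/2}\Big).$$

This is less than one for large $s_0$. Such an $s_0$, together with $x_0=X_1(0)$, has positive probability.

**(6) Proof of Theorem 4(a).**

Put $t=\log n$ and $\beta=\beta(t)$, so that $e^{C\beta}=t^{o(1)}$. Let $S_\tau$ be the semigroup on the torus generated by $\mathcal L=\frac12\Delta-\beta\nabla F\cdot\nabla$. Its invariant law is $\pi_\beta$. For $\tau\ge0$ and $j\le4$,

$$\|\nabla^jS_\tau g\|_\infty\le e^{C\beta},\qquad\|S_\tau g-\pi_\beta(g)\|_\infty\le C\exp(-\tau e^{-C\beta}).\tag{15}$$

For $\tau\le1$, the first bound follows by differentiating the stochastic flow and applying Gronwall's inequality. For $\tau>1$, rescale space by $\beta$ and time by $\beta^2$. The drift and its derivatives are then uniformly bounded. Interior Schauder estimates [21, Ch. 3] bound the derivatives of a solution by a constant times its supremum, which gives $C\beta^j\|g\|_\infty$.

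For the second bound, the formulas of Girsanov and Itô give the density of the diffusion relative to a Brownian motion $B$ on $[0,1/\beta]$:

$$\exp\Big\{-\beta[F(B_{1/\beta})-F(B_0)]+\tfrac12\int_0^{1/\beta}(\beta\Delta F-\beta^2|\nabla F|^2)(B_\tau)\,d\tau\Big\}\ge e^{-C\beta}.$$

The heat kernel of the torus at time $1/\beta$ is also at least $e^{-C\beta}$. Doeblin's coupling gives the bound.

Choose exponents with

$$\tfrac12<\kappa'<2b<\kappa<\min\big(3b,\ b+\tfrac12\big).$$

Set

$$k_0=\lfloor t-t^\kappa\rfloor,\qquad k_1=\lceil t+t^{\kappa'}\rceil,\qquad\tau=\sigma^2\varepsilon_n^2,\qquad g_k=S_{(k_1-k)\tau}\,g.$$

Let $\mathcal I=[t-2t^\kappa,t+2t^\kappa]$. Let $\rho$ be the first $k\ge k_0$ such that $T_k>n$, or $k=k_1$, or one of $s_k$ and $\log T_k$ is outside $\mathcal I$. This is a stopping time. By Lemma 2, with probability tending to one,

$$T_{\rho-1}\le n<T_\rho,\qquad k_1-\rho\le3t^{\kappa'},\qquad\log T_\rho\in\mathcal I.\tag{16}$$

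For $k_0\le k<\rho$ and $\log m\in\mathcal I$, both $\beta(s_k)/\beta$ and $\varepsilon_m/\varepsilon_n$ are $1+O(t^{\kappa-1})$. Also $1/y_k\le t^{-1+o(1)}$. By (15),

$$g_k=g_{k+1}+\tau\mathcal Lg_{k+1}+O(\tau^2t^{o(1)}).$$

Expand $g_{k+1}(x_k+u)$ to second order and use (11). The main term is $\tau\mathcal Lg_{k+1}(x_k)$, which cancels. For late $m$ with $\log m\in\mathcal I$, this leaves

$$\big|\langle g_{k+1}(x_k+u)-g_k(x_k)\rangle_m\big|\le r_t:=t^{-2b+o(1)}\big(t^{-b}+t^{\kappa-1}\big).$$

Apply Lemma 3 to

$$h(m,u)=\big[\pm(g_{k+1}(x_k+u)-g_k(x_k))-r_t\big]\mathbf 1\{\log m\in\mathcal I\},$$

and sum over $k_0\le k<\rho$. The indicator can vanish only in the last step. That has probability $o(1)$ by (16), and $|g_k|\le\|g\|_\infty$. Therefore

$$|\mathbf Eg_\rho(x_\rho)-\mathbf Eg_{k_0}(x_{k_0})|\le Ct^\kappa(r_t+e^{-t/4})+o(1)\to0,$$

by the choice of $\kappa$.

Since $(k_1-k_0)\tau\ge ct^{\kappa-2b}$, (15) gives $g_{k_0}=\pi_\beta(g)+o(1)$ uniformly. On the event (16),

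$$\|g_\rho-g\|_\infty\le(k_1-\rho)\tau\|\mathcal Lg\|_\infty\le C\beta t^{\kappa'-2b}\to0,$$

and $|x_\rho-G(n)|\le C\varepsilon_n$ by (9). This proves the first assertion.

If $\lambda\to\infty$, then $\pi_\beta(F)\to\min F$. Taking $g=F$ and using (9) proves the second. ∎

## VI. Properties and Discussion

*Property 1—The noisy benchmark of [1] has threshold $b=1/2$.* That benchmark returns $S(x)(1+0.4|Z|)$, where $S$ is a shifted positive definite quadratic form and $Z$ is standard normal. Taking logarithms preserves all comparisons and produces additive noise with $\Psi(t)\asymp t$.

To remove the singularity, replace the logarithm of $S$ on $\{S<\delta\}$ by a smooth function of $S$ with positive derivative. The run is unchanged until it enters that set, and Theorem 1 applies. Thus, for the gain $a/(n+1)^b$, the swarm (1) almost surely evaluates points arbitrarily near the optimum, from every start, if and only if $b\le1/2$.

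The value $b=0.35$ used in [1] passes this test. The values $1/2<b<1$, which [1] also permits, fail it. The velocity clamp and the final shrinking of $\xi$ used in those experiments are not part of (1).

*Property 2—Square summability can be harmful.* Robbins and Monro [3] impose $\sum\varepsilon_n^2<\infty$ to suppress noise. For elitist memory under uniform or half-normal noise, this is exactly the condition under which the swarm can stall on a slope. The rate $1/n$ of Theorem 2 is faster than the minimax rate $n^{-1/2}$ for Gaussian noise [18], because a running minimum exploits the sharp endpoint of the noise.

*Property 3—Gaussian noise defeats every power-law gain.* In the setting of Section V, Gaussian noise has $\beta(s)\asymp\sqrt s$. By Theorem 3, every gain $a/(n+1)^b$ can stall. The gain $a(\log(n+2))^{-b}$ guarantees convergence to a critical value if and only if $b\le3/4$.

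*Property 4—Noise can supply global exploration.* With exact values, a swarm with one attractor that is near a strict local minimizer cannot escape once the gain is small, by (9). Adding the noise of Theorem 4(a) removes this obstruction on smooth periodic functions, without any knowledge of $F$. The mechanism is slow, since only about $\log n$ moves occur in $n$ iterations.

## VII. Conclusion

The lower tail of the noise governs PSO-CREV without reevaluation.

1. For noise bounded below with a doubling tail, convergence to critical values of smooth coercive functions is equivalent to $\sum\varepsilon_n\Psi(\varepsilon_n)=\infty$. For the noise laws listed after Theorem 2, a suitable gain attains the minimax rate on smooth strongly convex functions.
2. For one attractor, smooth periodic functions, and regular unbounded tails with $\lambda(x)/\log x\to\infty$, the exact condition is divergence of (8).
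3. For the same swarms and functions, tails with $1\ll\lambda(x)\ll\log x$ and a suitable logarithmic gain give global convergence in probability.

Several questions remain open. Theorems 3 and 4 are not proved for $M\ge2$ with $c_1>0$, where personal records interact with changes of leader. The critical constant for $\lambda(x)\sim c\log x$ is not determined. The rate in Theorem 2 is optimal in $n$ for the stated laws, but its dependence on $D$ and $M$ has not been optimized.
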